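# Sparse approximation of cost-to-go functions from connectivity alone: a characterization by two excluded minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-based learning represents the cost-to-go function of a finite state machine (FSM) in a basis computed from its undirected connectivity graph, without knowledge of the transition probabilities. We determine, up to polynomial and logarithmic factors, on which graphs such a basis can compete with one designed for the true probabilities. Let $t$ be the largest index for which the graph, on $N$ states, has $K_{2,t}$ or a ladder with $t$ twists as a minor. We construct one orthonormal wavelet basis that serves every Markov chain on the graph, reversible or not. If $k$ features tailored to the chain approximate all its normalized cost-to-go functions within $\varepsilon$ in the maximum norm, then $O(t^{13}k\varepsilon^{-2}\log^2N)$ of our wavelets approximate each of them within $3\varepsilon$. Conversely, at a fixed accuracy and in the worst case over chains with $k=2$, every dictionary of polynomial size needs $\Omega(t/\log N)$ terms. The same parameter governs the number of independent observations needed for learning. A counter with one reset state or a nearest-neighbor buffer has $t\le2$, whereas a concatenation of two such sub-chains with holding and at least three states each has $t\ge N/12$. For two buffers, a nearly linear lower bound persists when every allowed transition has probability at least $1/25$.

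## Introduction

The protocols of a wireless network determine which state transitions can occur. Traffic and channel conditions determine how likely they are. The first kind of information is available at design time, while the second has to be learned.

Levorato, Mitra and Goldsmith [1] proposed to exploit this asymmetry. They symmetrize the connectivity graph of the FSM, compute diffusion wavelets [2] on it, and estimate the cost-to-go function as a sparse combination of these wavelets. The method rests on the hypothesis that a basis computed from connectivity makes the cost-to-go function sparse. They support this hypothesis numerically, and they leave open the design of orthonormal bases suited to FSMs.

No basis can compress the cost-to-go functions of every chain. A chain that hardly moves within the horizon has an essentially arbitrary cost-to-go function. The meaningful question is therefore relative. Suppose that a designer who knew the transition probabilities could manage with $k$ features. On which graphs can a designer who knows only the connectivity manage with about as many?

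This article answers that question for all finite connected graphs. Its contributions are: 1) a parameter $t(G)$, defined by two families of minors, that measures the price of not knowing the probabilities; 2) an orthonormal basis, depending only on $G$, whose price is polynomial in $t(G)$ and $\log N$; 3) a lower bound, linear in $t(G)$ up to a logarithm, for every dictionary; 4) corresponding bounds on the number of observations; 5) an evaluation of $t(G)$ for the sub-chains of [1] and their concatenations.

The argument has two parts. The level sets of a cost-to-go function can be assembled from few *bonds*, that is, splits of the graph into two connected sets. When $t(G)$ is small, the course of a bond through a region is then almost always determined by four vertices on the boundary of that region. The basis is built to annihilate these local patterns.

Diffusion wavelets were first applied to cost-to-go functions by Maggioni and Mahadevan [3]. Aggregation methods such as [4] derive the representation from the observed transitions. The closest guarantees for bases built from connectivity are those for spanning tree wavelets [5] and local-set wavelets [6]. They bound sparsity by the number of edges across which a signal changes. This does not suffice here, since a single bond of a ladder can contain $N/2$ edges.

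Several ideas in the proofs have precedents. Our level-set argument is related to discrete nodal domain theorems [7] and to the step approximation of Kwok et al. [8], which concern symmetric operators. Ding [9] showed that graphs without large $K_{2,n}$ minors are assembled from bounded pieces, strips and fans. That picture guided Lemma 1, although we do not use his theorem. The orthogonalization follows the multiwavelet constructions of Alpert [10] and Tausch and White [11]. To our knowledge, the characterization itself is new.

Section ‘System model and problem formulation’ defines the benchmark. Section ‘Structure of the graph’ introduces $t(G)$ and the main combinatorial lemma. Section ‘Sparse representation of cost functions’ constructs the basis. Section ‘Performance bounds’ gives the converse and the observation bounds. Section ‘Results for protocol sub-chains’ applies them, and Section ‘Conclusions’ lists what remains open. The proofs are in Appendices 1 to 4.

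## System model and problem formulation

Let $G$ be a connected undirected graph on the state space $\mathcal S$, with $N=|\mathcal S|\ge3$. Denote by $\mathcal P(G)$ the set of stochastic matrices $\mathbf P$ such that $\mathbf P(x,y)=0$ whenever $x\ne y$ are not adjacent. Thus $G$ is the symmetrized connectivity used in [1]. We assume neither reversibility nor irreducibility.

For a discount factor $\gamma\in(0,1)$ and a cost $c\in[0,1]^{\mathcal S}$, the normalized cost-to-go function is

$$
v=\mathbf Rc,\qquad \mathbf R=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\mathbf P^\tau. \tag{1}
$$

The matrix $\mathbf R$ is stochastic, so $v$ takes values in $[0,1]$. For a distribution $\mu$, write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$.

**Definition 1.** (Intrinsic dimension) For $\varepsilon\in(0,1)$, $\dim_\varepsilon(\mathbf P,\gamma)$ is the least dimension of a subspace $U\subseteq\mathbb R^{\mathcal S}$ such that

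$$
\min_{u\in U}\|\mathbf Rc-u\|_\infty\le\varepsilon\qquad\text{whenever }\|c\|_\infty\le1 .
$$

The subspace $U$ may depend on $\mathbf P$ and $\gamma$ in any way. Our objective is a basis that depends on neither, and in which every $v$ has an approximation with not many more than $\dim_\varepsilon(\mathbf P,\gamma)$ terms.

Throughout, $C$ and $c_0$ denote positive absolute constants. A set of states is *connected* if it induces a connected subgraph. We write $\partial K$ for the set of vertices outside $K$ that have a neighbor in $K$.

## Structure of the graph

A *minor* of $G$ is obtained by deleting vertices and edges and contracting edges. Two families of minors are relevant:

- **Forks.** The graph $K_{2,t}$ has two hubs and $t$ further vertices, each adjacent to both hubs.
- **Twisted ladders.** The graph $\Lambda_t$ consists of two paths $y_1\dots y_{2t}$ and $z_1\dots z_{2t}$, together with the edges $y_{2i-1}z_{2i}$ and $z_{2i-1}y_{2i}$ for $i=1,\dots,t$.

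**Definition 2.** $t(G)$ is the largest $t$ such that $K_{2,t}$ or $\Lambda_t$ is a minor of $G$.

A *bond* is a partition $(A,B)$ of $\mathcal S$ into two nonempty connected sets. Each family above offers $t$ independent choices in forming a bond. A fork vertex may join either hub, and at a twist the two sides may exchange lanes. Lemma 1 will show that these are the only sources of substantial freedom.

Let $K$ be a connected set and let $\theta=(p,p',q,q')\in(\partial K)^4$. The *hull* $K^\theta$ is the union of $K$ and all components of $G-K$ that contain none of $p,p',q,q'$. A *$\theta$-split* is a partition of $K^\theta$ into connected sets $A',B'$ such that $p$ and $p'$ have neighbors in $A'$, and $q$ and $q'$ have neighbors in $B'$.

**Definition 3.** (Templates) For each $\theta$ that admits a $\theta$-split, fix one such split $(A',B')$. The *templates* of $K$ are the resulting sets $A'\cap K$, together with $\emptyset$ and $K$.

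There are at most $|\partial K|^4+2$ templates. They are chosen once, without reference to any bond.

**Lemma 1.** *Let $(A,B)$ be a bond and let $K_1,\dots,K_m$ be disjoint connected sets. If $A\cap K_i$ is not a template of $K_i$ for any $i$, then $m\le2025\,(t(G)+1)^6$.*

The proof is in Appendix 1.

## Sparse representation of cost functions

Put $t=t(G)$ and $r=t+1$. We use two known results.

- A graph with no $K_{2,r}$ minor, $r\ge2$, has treewidth at most $2r-2$ [12].
- An $N$-vertex graph of treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$ [13].

Fix such a decomposition. Its depth is $h=O(\log N)$ and its bags have at most $6r$ vertices. The basis is constructed in three stages.

**Regions.** For a node $\nu$, let $D_\nu$ be the set of states whose highest bag lies in the subtree of $\nu$. Regions at the same depth are disjoint, and the root region is $\mathcal S$. The region $D_\nu$ is the disjoint union of its children's regions and a set $E_\nu$ of at most $6r$ states. The boundary $\partial D_\nu$ lies in the bag of $\nu$, so it has at most $6r$ vertices.

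**Marked vectors.** If $D_\nu=\mathcal S$, mark the constant vector. Otherwise, consider the components $K$ of $G[D_\nu]$ and mark:

- the indicator of every template of every component with $|\partial K|\ge2$;
- for each $x\in\partial D_\nu$, the indicator of the union of the components with $\partial K=\{x\}$.

Fewer than $r$ components are adjacent to any given pair of boundary vertices, because $G$ has no $K_{2,r}$ minor. Hence $O(r^3)$ components have $|\partial K|\ge2$, and $O(r^7)$ vectors are marked at each node.

**Orthogonalization.** Let $V_\nu$ be spanned by the restrictions to $D_\nu$ of the vectors marked at $\nu$ and at its ancestors. Then

$$
V_\nu\subseteq\mathbb R^{E_\nu}\oplus\bigoplus_{\nu'\text{ child of }\nu}V_{\nu'}. \tag{2}
$$

Let $W_\nu$ be the orthogonal complement of $V_\nu$ in the right-hand side. Its dimension is $O(r^7\log N)$. Induction from the leaves shows that $\mathbb R^{\mathcal S}$ is the orthogonal sum of the constants and the spaces $W_\nu$. Choose an orthonormal basis of each summand, and collect these vectors as the columns of $\mathbf W$.

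**Theorem 1.** *The orthonormal basis $\mathbf W$ depends only on $G$ and has the following property. Let $\mathbf P\in\mathcal P(G)$, $\gamma,\varepsilon\in(0,1)$ and $c\in[0,1]^{\mathcal S}$, and put $k=\dim_\varepsilon(\mathbf P,\gamma)$. There is a coefficient vector $\mathbf x$ with*

$$
\|v-\mathbf W\mathbf x\|_\infty\le3\varepsilon,\qquad \|\mathbf x\|_0\le C\,t(G)^{13}\,k\,\varepsilon^{-2}\log^2N. \tag{3}
$$

The proof is in Appendix 2. The horizon and the transition probabilities enter (3) only through $k$, so the basis need not be recomputed when they change.ᵃ

## Performance bounds

### Minimum number of coefficients

The dependence on $t(G)$ cannot be avoided by overcomplete dictionaries. Nor can it be avoided by weakening the error criterion to the steady-state weighted norm used in the experiments of [1].

**Theorem 2.** *For every $G$ and every $\eta\in(0,1/100]$, there are a discount factor $\gamma$, a distribution $\pi$, a cost $c$ equal to the indicator of one state, and a family $\mathcal P_0\subseteq\mathcal P(G)$ with the following properties.*

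1. *Every $\mathbf P\in\mathcal P_0$ is reversible with respect to $\pi$, is positive on every edge in both directions, and has $\dim_\eta(\mathbf P,\gamma)\le2$.*
2. *Suppose that a fixed dictionary of $M$ vectors approximates $v$ within $1/100$ in $\|\cdot\|_\pi$ using at most $S$ terms, for every $\mathbf P\in\mathcal P_0$. Then*

$$
S\ge\frac{t(G)}{2\log_2(MN)}. \tag{4}
$$

Theorems 1 and 2 give the characterization. Along any sequence of graphs, a dictionary of polynomial size with polylogarithmic overhead exists if and only if $t(G)$ is polylogarithmic in $N$. When such a dictionary exists, an orthonormal basis also has polylogarithmic overhead.

### Minimum number of observations

An *independent observation* is a pair $(x,y)$ in which $x$ is drawn from a distribution $\mu$, $y\in[0,1]$, and $E[y\mid x]=v(x)$. For example, run the chain from $x$ for $\tau$ slots with probability $(1-\gamma)\gamma^\tau$, and let $y$ be the cost of the last state.

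**Theorem 3.**

*(a) Given only $G$, $\varepsilon$ and $k$, there is an estimator $\hat v$ with the following guarantee. For every $\mu$, every $c\in[0,1]^{\mathcal S}$, and every $\mathbf P\in\mathcal P(G)$ and $\gamma$ with $\dim_\varepsilon(\mathbf P,\gamma)\le k$, it achieves $E\|\hat v-v\|_\mu^2\le16\varepsilon^2$ from*

$$
n\ge C\,t(G)^{13}\,k\,\varepsilon^{-4}\log^3N
$$

*independent observations.*

*(b) Consider any procedure, possibly randomized and adaptive, that makes $n$ observations with at most $2N$ possible outcomes each. Suppose that it achieves $\|\hat v-v\|_\pi\le1/100$ with probability at least $1/2$ on every chain of the family in Theorem 2. Then*

$$
n\ge\frac{t(G)/2-1}{\log_2(2N)},
$$

*even if the procedure knows $G$, $\gamma$, $c$ and $\pi$.*

Part (b) covers the slots of a single trajectory, transitions sampled from states chosen by the learner, and the pairs $(x,y)$ of the example above. Theorems 2 and 3 are proved in Appendix 3.

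## Results for protocol sub-chains

The FSMs of [1] are concatenations of counters and random walks. In a concatenation, a transition is allowed when each of its components is allowed in the corresponding sub-chain.

**Corollary 1.**

*(a) A forward or backward counter with one reset state, and a random walk with steps of size at most two, have $t(G)\le2$. On these graphs $O(k\varepsilon^{-2}\log^2N)$ coefficients suffice in (3), for all transition probabilities.*

*(b) Concatenate two or more sub-chains. Suppose that each has at least three states, allows holding in every state, and has a path through all its states in its undirected graph. Then $t(G)\ge N/12$.*

In case (b), no dictionary of polynomial size computed from $G$ can guarantee fewer than $\Omega(N/\log N)$ terms, even when two features suffice. This includes diffusion wavelets.

The chains of Theorem 2 use very small probabilities. The next result shows that the obstruction survives without them.

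**Theorem 4.** *Let $G$ be the concatenation of two nearest-neighbor random walks with holding, each on $L$ states, where $L$ is sufficiently large. Put $N=L^2$ and $\gamma=1-N^{-3}$. There is a family of pairs $(\mathbf P,c)$ with binary costs such that every $\mathbf P$ is reversible, gives probability at least $1/25$ to every allowed transition, and has $\dim_{18/N}(\mathbf P,\gamma)\le2$.*

*Approximating $v$ within $1/4$ in the maximum norm throughout this family requires*

$$
S\ge\frac{c_0N}{\log^2N\,\log(MN)}
$$

*terms from any dictionary of $M$ vectors. With $\mathbf P$ and $c$ unknown, attaining this accuracy with probability at least $1/2$ requires $c_0N/\log^3N$ observations of the kind in Theorem 3(b).*

The proofs are in Appendix 4. These worst-case bounds are consistent with the compression observed in [1], whose example has a specific cost and few free parameters. They show that such compression must come from information beyond the undirected connectivity.

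## Conclusions

The price of building a representation from undirected connectivity is determined, up to polynomial and logarithmic factors, by forks and twisted ladders. Where these minors are small, one orthonormal basis serves all transition probabilities, costs and horizons. Where they are large, no dictionary or learning procedure does.

Several questions remain. We have not closed the gap between $t$ and $t^{13}$ or studied running time. Theorem 3(a) uses independent observations rather than one trajectory. Knowledge of edge directions may help on some FSMs, although it cannot help in Theorem 4, where every edge is bidirectional.

## Endnotes

ᵃ Theorem 1 also applies to the optimal cost-to-go function of a controlled FSM whose actions all respect $G$. In that case $k$ is the intrinsic dimension of the chain under an optimal stationary policy.

## Appendix 1

### Proof of Lemma 1

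Put $r=t(G)+1\ge2$. The absence of a $K_{2,r}$ minor gives the following fact.

**(F)** If $Y$ and $Z$ are disjoint connected sets, then any family of disjoint connected sets that avoid $Y\cup Z$ and are adjacent to both has fewer than $r$ members.

Disjoint connected subsets of a connected set can be *grown* into a partition of it into connected parts, by attaching the remaining vertices one at a time.

**Step 1: two lanes.** Since $\emptyset$ and $K_i$ are templates, $K_i$ meets both $A$ and $B$. It therefore contains an edge $a_ib_i$ with $a_i\in A$ and $b_i\in B$.

Take a minimal subtree of $G[A]$ containing all the $a_i$. Each leaf is some $a_i$, and so is adjacent to $B$. If the tree has at least three vertices, apply (F) to its non-leaf vertices and $B$. It follows that the tree has fewer than $r$ leaves. In all cases it is a union of at most $r$ paths, and one of them contains at least $m/r$ of the $a_i$.

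Repeat this in $B$ for the surviving indices, and apply the Erdős–Szekeres monotone subsequence theorem. After renumbering, we obtain a path in $A$ and a path in $B$ that visit $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in order, where

$$
n\ge\sqrt m/r. \tag{5}
$$

Cut the first path into $n$ subpaths, the $i$th containing $a_i$. Grow them into a partition $A_1,\dots,A_n$ of $A$. Define $B_1,\dots,B_n$ likewise. Consecutive blocks on each side are adjacent. Call $C_i=A_i\cup B_i$ the $i$th *column*.

**Step 2: switching intervals.** For $i<j$, consider minors of $G[C_i\cup\dots\cup C_j]$ in which $A_i,B_i,A_j,B_j$ are contracted into four distinct vertices $a^-,b^-,a^+,b^+$. Say that $[i,j]$ *switches* if some such minor has disjoint paths $L_A$ from $a^-$ to $a^+$ and $L_B$ from $b^-$ to $b^+$, together with one of the following:

- a *fork*, meaning a path from $L_A$ to $L_B$ whose interior is nonempty and avoids both;
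- a *twist*, meaning edges $yz'$ and $y'z$, with $y$ before $y'$ on $L_A$ and $z$ before $z'$ on $L_B$.

The paths of disjoint intervals can be joined through the intervening blocks. Thus $r$ disjoint intervals with forks give a $K_{2,r}$ minor, and $r$ with twists give a $\Lambda_r$ minor. At most $2r-2$ pairwise disjoint intervals can therefore switch.

**Step 3: jumps.** A *jump* is an edge between $C_i$ and $C_j$ with $j\ge i+2$. It makes $[i,j]$ switch. An edge from $A_i$ to $A_j$ bypasses $A_{i+1}$, which then gives a fork. An edge from $A_i$ to $B_j$ forms a twist with $a_{i+1}b_{i+1}$. The other cases are symmetric.

For intervals, the maximum size of a disjoint family equals the minimum number of points meeting all members. Hence some set of at most $2r-2$ indices meets the interval of every jump.

Fix one such index $s$. Apply (F) to $\bigcup_{j\ge s}C_j$ and $\bigcup_{j<s}B_j$. Fewer than $r$ blocks $A_i$ with $i<s$ are adjacent to a column of index at least $s$. The same holds for the $B_i$, and symmetrically on the right of $s$. So at most $4r$ columns contain an end of a jump whose interval contains $s$. In total, at most $8r^2$ columns contain an end of a jump.

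Suppose that $n\ge45r^2$. There are $9r^2>8r^2+2r-2$ disjoint intervals of five columns. One of them, $[i-2,i+2]$, does not switch and contains no end of a jump. We will show that $A\cap K_i$ is a template. This contradiction gives $n<45r^2$, and (5) then proves the lemma.

**Step 4: the window is rigid.** Let $H$ be the graph on these five columns, with the four outer blocks contracted to the *terminals* $a^\pm,b^\pm$. Let $H_A$ and $H_B$ be its two connected sides, and call an edge between them a *rung*. Let $L_A$ and $L_B$ be the paths inherited from Step 1.

Every end $y\in H_A$ of a rung lies on every path from $a^-$ to $a^+$ in $H_A$. Otherwise, take a path avoiding $y$. Joining $y$ to that path within $H_A$, and to $L_B$ through the rung and $H_B$, produces a fork. The same holds in $H_B$. Thus all rungs have their ends on $L_A$ and $L_B$, and no two of them form a twist.

For a rung $yz$ with $y\in H_A$, let $\mathrm{Left}(yz)$ be the union of the component of $a^-$ in $H_A-y$ and the component of $b^-$ in $H_B-z$. A component is taken to be empty if its terminal has been deleted. This set contains the parts of the two paths before $y$ and $z$, and no later vertex of either path. Since there is no twist,

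$$
\text{every edge leaving }\mathrm{Left}(yz)\text{ ends in }y\text{ or }z. \tag{6}
$$

The symmetric statement holds on the right. In particular, every path from $\{a^-,b^-\}$ to $\{a^+,b^+\}$ meets $\{y,z\}$. This yields:

**(R)** If $A^*$ and $B^*$ are disjoint connected sets in $H$, with $a^\pm\in A^*$ and $b^\pm\in B^*$, then $A^*\subseteq H_A$ and $B^*\subseteq H_B$.

Indeed, each of the two sets contains an end of every rung. Neither can then contain both ends of a rung, so neither can leave its own side.

**Step 5: identifying the template.** Put $K=K_i$. It is connected, contains $a_i$ and $b_i$, and avoids the ends of the rungs $a_{i-1}b_{i-1}$ and $a_{i+1}b_{i+1}$. No jump leaves the window. By (6) and its counterpart on the right, $K$ and $\partial K$ therefore lie in the three middle columns.

Let $A^\pm$ be the components of $a^\pm$ in $H_A-K$. They are distinct, since $a_i\in K$ separates the two terminals. Define $B^\pm$ likewise, and let $O$ be the union of these four sets.

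No edge of $H-K$ leaves $O$. Such an edge would be a rung $yz$ with both ends outside $K$, and by symmetry we may take $y\in A^-$. Then $y$ precedes $a_i$, so $a_i\notin\mathrm{Left}(yz)$. By (6), the connected set $K$ avoids $\mathrm{Left}(yz)$. Hence $L_B$ avoids $K$ up to $z$, and $z\in B^-\subseteq O$.

Take a shortest path in $H_A$ from $A^-$ to $A^+$, with ends $p$ and $p'$. Its interior is nonempty and avoids $O$, and $p,p'\in\partial K$. Define $q$ and $q'$ in the same way in $H_B$, and put $\theta=(p,p',q,q')$.

The vertices of $H$ outside $O\cup K$ form components of $G-K$, because no jump leaves the window. Every other vertex of $G-K$ is joined within $G-K$ to one of $p,p',q,q'$. For the columns outside the window, the connection passes through the outer blocks. Therefore

$$
K^\theta=V(H)\setminus O .
$$

This set is connected. Growing the interiors of the two shortest paths gives a $\theta$-split, so a split $(A',B')$ was fixed for $\theta$ in Definition 3. Apply (R) to $A^-\cup A'\cup A^+$ and $B^-\cup B'\cup B^+$. It gives $A'\subseteq A$ and $B'\subseteq B$. Hence $A\cap K=A'\cap K$ is a template. ∎

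## Appendix 2

### Proof of Theorem 1

**Bonds are sparse.** Let $(A,B)$ be a bond. If the restriction of $\mathbf 1_A$ to $D_\nu$ belongs to $V_\nu$, then $\mathbf 1_A$ is orthogonal to $W_\nu$. By the choice of marked vectors, this can fail only in three cases:

1. $D_\nu=\mathcal S$.
2. Some component $K$ of $G[D_\nu]$ has $|\partial K|\ge2$, and $A\cap K$ is not a template.
3. Some component $K$ has $\partial K=\{x\}$ and meets the side of the bond that does not contain $x$.

In case 3, that side is connected and avoids $x$, so it lies entirely in $K$.

Regions at a given depth are disjoint. At each depth, case 1 therefore occurs at most once and case 3 at most twice. By Lemma 1, case 2 occurs $O(r^6)$ times. There are $O(\log N)$ depths, and $\dim W_\nu=O(r^7\log N)$. So $\mathbf 1_A$ has at most

$$
S_0=O(t^{13}\log^2N) \tag{7}
$$

nonzero coefficients in $\mathbf W$.

Next, let $f$ be constant on each part of a partition of $\mathcal S$ into $m$ connected sets. Contract the parts and take a spanning tree of the resulting graph. Each of its $m-1$ edges defines a bond, and $f$ is a constant plus a linear combination of the indicators of these bonds. Thus $f$ has at most $mS_0$ nonzero coefficients.

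**Level sets have few significant components.** Fix $s\in[0,1]$. Consider the components of the subgraphs induced by $\{v>s\}$ and by $\{v\le s\}$. For a state $x$ in such a component $Z$, we claim that

$$
\mathbf R(x,Z)\ge|v(x)-s|. \tag{8}
$$

Suppose that $Z$ is a component of $\{v>s\}$. Let $X_0=x,X_1,\dots$ be the chain and let $\rho$ be its exit time from $Z$. The chain moves along edges, so $v(X_\rho)\le s$ when $\rho$ is finite. By the Markov property,

$$
v(x)=E\Big[(1-\gamma)\sum_{\tau<\rho}\gamma^\tau c(X_\tau)+\gamma^\rho v(X_\rho)\Big]\le\mathbf R(x,Z)+s,
$$

where the last term inside the expectation is zero if $\rho=\infty$. For the other components, apply the same argument to $1-c$.

Call a component *significant* if it contains a state with $|v-s|\ge2\varepsilon$. Let $Z_1,\dots,Z_m$ be the significant components, with such states $x_1,\dots,x_m$. The matrix $\mathbf Q_{ij}=\mathbf R(x_i,Z_j)$ is nonnegative and has row sums at most 1. By (8), its diagonal entries are at least $2\varepsilon$.

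At least half of the columns have sum at most 2. Let $\mathbf Q'$ be the corresponding principal submatrix, of order $m'\ge m/2$. Its row and column sums show that its spectral norm is at most $\sqrt2$.

Let $U$ be the subspace of Definition 1. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m'}$ onto the restriction of $U$ to the retained states $x_i$. For a sign vector $\sigma$, the vector $\mathbf Q'\sigma$ is the restriction of $\mathbf R\sum_j\sigma_j\mathbf 1_{Z_j}$. Hence

$$
\|(\mathbf I-\Pi)\mathbf Q'\sigma\|_2^2\le m'\varepsilon^2 .
$$

Averaging over $\sigma$ gives $\|(\mathbf I-\Pi)\mathbf Q'\|_F^2\le m'\varepsilon^2$. Since $\Pi$ has rank at most $k$,

$$
2\varepsilon m'\le\operatorname{tr}\mathbf Q'
=\operatorname{tr}\Pi\mathbf Q'+\operatorname{tr}(\mathbf I-\Pi)\mathbf Q'
\le\sqrt2\,k+\varepsilon m' .
$$

It follows that $m\le3k/\varepsilon$.

**Assembling the approximation.** Grow the significant components into a partition of $\mathcal S$. Let $f_s$ equal 1 on the parts grown from components of $\{v>s\}$, and 0 on the others. If there is no significant component, put $f_s=0$.

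Then $f_s=1$ wherever $v\ge s+2\varepsilon$, and $f_s=0$ wherever $v\le s-2\varepsilon$. Moreover, $f_s$ has at most $3kS_0/\varepsilon$ nonzero coefficients. The function

$$
u=\varepsilon\sum_{j=1}^{\lfloor1/\varepsilon\rfloor}f_{j\varepsilon} \tag{9}
$$

satisfies $v-3\varepsilon\le u\le v+2\varepsilon$ and has at most $3kS_0/\varepsilon^2$ nonzero coefficients. Together with (7), this proves (3). ∎

## Appendix 3

### Proof of Theorem 2

Put $t=t(G)$. There are distinct states $a,b,x_1,\dots,x_t$ with the following property. For every $\sigma\subseteq\{1,\dots,t\}$, some bond $(A_\sigma,B_\sigma)$ satisfies

$$
a\in A_\sigma,\qquad b\in B_\sigma,\qquad x_i\in A_\sigma\iff i\in\sigma. \tag{10}
$$

In $K_{2,t}$, take $a$ and $b$ to be the hubs. In $\Lambda_t$, take $a=y_1$, $b=z_1$ and $x_i=y_{2i}$, and decide at each twist whether the two lanes are exchanged. To pass from the minor to $G$, choose a state in each contracted set and grow the two sides.

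Let $\pi$ be the average of four distributions: the point masses at $a$ and $b$, the uniform distribution on the $x_i$, and the uniform distribution on $\mathcal S$. For adjacent $x$ and $y$, put

$$
\mathbf P_\sigma(x,y)=\frac{\zeta_{xy}}N\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}.
$$

Here $\zeta_{xy}=1$ within a side of the bond and $\zeta_{xy}=\zeta$ across it. The remaining probability is assigned to holding. This chain is reversible with respect to $\pi$.

When $\zeta=0$, the two sides are closed irreducible classes. As $\gamma\to1$, the row $\mathbf R(x,\cdot)$ then converges to $\pi$ conditioned on the side of $x$. Choose $\gamma$ close to 1, and then $\zeta>0$ small, so that all rows are within $\eta$ of these limits in $\ell_1$, for every $\sigma$. The indicators of the two sides show that $\dim_\eta\le2$.

For $c=\mathbf 1_{\{a\}}$, we have $v_\sigma\ge0.24$ on $A_\sigma$ and $v_\sigma\le0.01$ on $B_\sigma$. Suppose that $\|u-v_\sigma\|_\pi\le1/100$, and compare each $u(x_i)$ with a threshold in $[0.12,0.13]$. A wrong decision about whether $i\in\sigma$ contributes at least $(1/10)^2/(4t)$ to the squared error. So at most $t/25$ decisions are wrong. A Hamming ball of radius $t/25$ contains at most $2^{t/4}$ patterns. Hence

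$$
\text{one vector of decisions can serve at most }2^{t/4}\text{ sets }\sigma. \tag{11}
$$

Choose an $S$-term approximation for each $\sigma$, and a threshold different from all their values. There are at most $M^S$ choices of terms. For each choice, the $t$ comparisons define at most $t$ hyperplanes in the coefficient space. These cut it into at most $(t+1)^S\le N^S$ regions. By (11),

$$
(MN)^S\,2^{t/4}\ge2^t ,
$$

which implies (4). ∎

### Proof of Theorem 3

(a) Let $\mathcal F$ consist of all functions $\varepsilon(f_1+\dots+f_{\lfloor1/\varepsilon\rfloor})$ in which each $f_j$ is binary and has at most $S_1=\lceil3kS_0/\varepsilon\rceil$ nonzero coefficients. These functions take values in $[0,1]$. By (9), one of them is within $3\varepsilon$ of $v$ everywhere.

A subspace of dimension $S_1$ contains at most $2^{S_1}$ binary vectors, since some $S_1$ coordinates determine its elements. Therefore

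$$
\ln|\mathcal F|\le\varepsilon^{-1}S_1\ln(2N)=O(t^{13}k\varepsilon^{-2}\log^3N).
$$

For squared loss on $[0,1]$, exponentially weighted averaging with learning rate $1/2$ has cumulative loss at most $2\ln|\mathcal F|$ above that of the best member of $\mathcal F$ [14, Section 3.3]. Apply it to the $n$ observations, and let $\hat v$ be the mean of its $n$ successive predictors. Taking expectations and using convexity gives

$$
E\|\hat v-v\|_\mu^2\le9\varepsilon^2+\frac{2\ln|\mathcal F|}n .
$$

This proves (a).

(b) Draw $\sigma$ uniformly and fix the internal randomness of the procedure. It then has at most $(2N)^n$ possible outputs. By (11), each is accurate for at most $2^{t/4}$ sets $\sigma$. The success probability is therefore at most $(2N)^n2^{-3t/4}$, and the claim follows. ∎

## Appendix 4

### Proof of Corollary 1

(a) The graph of such a counter is contained in a path with one added vertex joined to all the others. The graph of such a walk is contained in the square of a path. Both are outerplanar, so they have no $K_{2,3}$ minor. They also have no $\Lambda_2$ minor, since $\Lambda_2$ has a $K_{2,3}$ minor with hubs $y_2$ and $z_2$.

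(b) Because holding is allowed, $G$ contains the Cartesian product of the spanning paths. A product of paths itself has a spanning path. So $G$ contains an $n_1\times n_2$ grid with $n_1n_2=N$ and $n_1,n_2\ge3$.

Let $Y$ consist of the first column and the rows numbered $1$ modulo $4$, excluding the last column. Let $Z$ consist of the last column and the rows numbered $3$ modulo $4$, excluding the first column. These sets are disjoint and connected. Every interior vertex of an even row other than the last row is adjacent to both. The number of such vertices is

$$
\lfloor(n_1-1)/2\rfloor\,(n_2-2)\ge N/12 . \qquad\blacksquare
$$

### Proof of Theorem 4

Here $G$ is the $L\times L$ grid with diagonals, and graph distance is the $\ell_\infty$ distance. Put $\rho=\lceil5\ln N\rceil$ and consider the coarse square grid of spacing $2\rho$. By the preceding proof, it has bonds satisfying (10) for some number $t'\ge c_0N/\log^2N$ of states $x_i$.

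For each $\sigma$, form the *skeleton* of each side from its coarse vertices and the straight segments representing its coarse edges. The two skeletons are connected and lie at distance at least $2\rho$ from each other. Let $\phi(x)$ be the distance from $x$ to their union, and put $w(x)=e^{-\phi(x)}$. For adjacent states, define

$$
\mathbf P_\sigma(x,y)=\tfrac19\min\{1,w(y)/w(x)\},
$$

and assign the remaining probability to holding. This chain is reversible with respect to $w$. Every allowed transition has probability at least $1/(9e)>1/25$.

**Intrinsic dimension.** Let $T$ be the hitting time of $\{a,b\}$. View the chain as a network with conductances $w(x)\mathbf P_\sigma(x,y)$. The expected number of visits to $y$ before $T$, from any initial state, is at most $w(y)$ times the effective resistance between $y$ and $\{a,b\}$ [15, Chapter 2].

There is a path from $y$ that descends to a skeleton and follows it to $a$ or $b$. It has at most $N$ edges, each of conductance at least $w(y)/9$. Thus each state is visited at most $9N$ times in expectation, and $E_xT\le9N^2$.

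By the Markov property, every row of $\mathbf R$ is within $2(1-\gamma)E_xT\le18/N$ in $\ell_1$ of a convex combination of the rows at $a$ and $b$. Hence $\dim_{18/N}\le2$.

**Values.** Let $c_\sigma$ be the indicator of the states at distance less than $\rho$ from the skeleton of $A_\sigma$. Start the chain at a skeleton state $x$. Before the cost can change, the chain must visit a state with $\phi=\rho$.

Since $w$ is stationary and $w(x)=1$, we have $\mathbf P_\sigma^\tau(x,y)\le w(y)$. The cost therefore changes by time $\tau$ with probability at most $\tau Ne^{-\rho}$. Substituting in (1) gives

$$
|v_\sigma(x)-c_\sigma(x)|\le\frac{Ne^{-\rho}}{1-\gamma}\le\frac1N .
$$

An approximation within $1/4$ in the maximum norm thus determines $\sigma$ from its values at the $x_i$. The two counting arguments of Appendix 3 give $(MN)^S\ge2^{t'}$ and $(2N)^n\ge2^{t'-1}$, which are the stated bounds. ∎
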